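# The Gap Threshold for Learning Equivariant Quantum Systems from a Single Ground State

Claude

*Autonomous unpublished manuscript*

**Abstract.** A disordered system with periodic boundary conditions can be learned from one ground state if its spectral gap is constant. Here we determine how fast the gap may close. We consider finite-range systems on a $D$-dimensional torus of $n$ sites, with boundedly many unknown couplings and gap at least $\gamma$ for all parameters. For $\gamma\le 1/\operatorname{polylog}(n)$, the optimal mean-square error in predicting a single-site observable at uniformly random parameters is $\min\{1,1/(n\gamma^{\min(D,4)})\}$, up to logarithmic factors. The threshold is therefore $\gamma\approx n^{-1/\min(D,4)}$. For pair interactions with power-law exponent $D<\alpha\le 3D/2$, it is $n^{-1/4}$. The lower bound holds for every learner with polynomially many copies of the ground state, and uses sites of polylogarithmic dimension. The upper bound needs one copy, but is not computationally efficient.

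## I. Introduction

Ground states are expensive to prepare and to simulate. When a Hamiltonian $H(x)$ has many parameters, one would like to study a few of its ground states and infer the properties of the others. How much a single ground state reveals is then a basic question.

Huang et al. [1] proved that classical machine learning can make such predictions within a gapped phase. The number of training states was reduced to logarithmic in the system size in [2, 3], and to a constant in [4, 5]. Šmíd and Bondesan [6] went further for systems equivariant under a group $G$, by counting the translates of one ground state as $|G|$ samples. Their error bounds vanish in the thermodynamic limit. They assume a constant gap, and they name gapless phases as a future direction.

The translates are identically distributed, but they are not independent, and their dependence can grow as the gap closes. In this Letter we show that, in the worst case and up to logarithms, one ground state of a finite-range system is worth
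$$\max\{1,\,n\gamma^{\min(D,4)}\}$$
samples. The matching bounds concern boundedly many unknown couplings, sites of polylogarithmic dimension and $\gamma\le1/\operatorname{polylog}(n)$.

Our main result is the lower bound. We construct two nearest-neighbor families, gapped for every $x$, that a training state is likely to be unable to tell apart. On a torus of side $L$ with $D\le4$, learning can fail once the gap is slightly below $1/L$, the finite-size scale of a linearly dispersing mode. Above four dimensions the correlation length gives the wrong answer: one ground state can be guaranteed to suffice even when $1/\gamma$ is polynomially larger than $L$.

Lower bounds for estimating observables of one fixed ground state from few copies [7] concern a different resource. Our obstruction is the number of disorder realizations, and polynomially many extra copies do not remove it. The role of dimension four goes back to the random-field arguments of Larkin and of Imry and Ma [8]. The upper bound builds on fluctuation and clustering estimates of the kind proved in [9, 10]. A classical relative of it is the estimation of Ising models from one sample [11].

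## II. The algorithm

We work on the torus $\mathbb Z_L^D$ with $n=L^D\ge2$ sites, each of finite dimension $d$. As in [6], let
$$H(x)=\sum_{I\in\mathcal E}h_I(x_I),\qquad |I|\le k,\qquad x_I\in[-1,1]^{q_I},\qquad 0\le q_I\le q .$$
The terms are continuously differentiable and equivariant: translation by $g$ maps $h_I(\cdot)$ to $h_{I+g}(\cdot)$. We fix the energy scale by requiring that $h_I$ and its first partial derivatives have norm at most $J_I$, where $\sum_{I\ni i}J_I\le1$ for every site $i$.

The family is *$\gamma$-gapped*, with $0<\gamma\le1$, if $H(x)$ has a unique ground state $\rho(x)$ and gap at least $\gamma$ for **every** $x$. It has *finite range* if the diameters of the sets $I$ are bounded by a constant.

The learner knows a class $\mathcal H$ of $\gamma$-gapped families, on a common Hilbert space and parameter cube, that contains $H$. The class has *$P$ unknown couplings* if its real linear span has dimension at most $P$. For example, finite-range qubit families whose terms are arbitrary polynomials of bounded degree have $P=\mathcal O(1)$.

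Let $O$ be a single-site observable with $\|O\|\le1$, and put $f_{H,i}(x)=\operatorname{Tr}(O_i\rho(x))$. The learner receives independent uniform points $x^1,\dots,x^M$ and copies of their ground states. The setting of [6] is $M=1$. The error of its predictor $\hat f$ is
$$\epsilon^2=\sup_{H\in\mathcal H}\mathbb E\,|\hat f(x)-f_{H,0}(x)|^2 ,$$
where the expectation is over the training data and a fresh uniform $x$.

The following least-squares procedure is optimal up to logarithms.

1. Measure every $O_i$ on one copy of each training state, obtaining $y\in\mathbb R^{Mn}$.
2. Choose a maximal $\eta$-separated subset $\mathcal N\subseteq\mathcal H$ for the norm $\sup_x\|H(x)\|$, with $\eta=\gamma/(8Mn)$.
3. Find the $\hat H\in\mathcal N$ whose vector $\mathbf f_{\hat H}=(f_{\hat H,i}(x^j))_{i,j}$ is closest to $y$ in Euclidean norm. Output $\hat f=f_{\hat H,0}$.

## III. Error bounds and complexity

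**Theorem 1.** *Let $\mathcal H$ be a class of $\gamma$-gapped families with $P$ unknown couplings. Take $\beta=4$ in general, or $\beta=\min(D,4)$ if the class has finite range. The algorithm above achieves*
$$\epsilon^2\le \frac{C\,P^2\log^{D+1}(2Mn/\gamma)}{M\max\{1,n\gamma^\beta\}} . \tag{1}$$
*The constant $C$ depends only on $D$, $k$, $q$ and, in the second case, the range. It does not depend on $d$.*

The converse covers two kinds of interaction:

- **(a)** nearest-neighbor interactions in any dimension, with $\beta=\min(D,4)$;
- **(b)** pair interactions with $\|h_{ij}\|\le|i-j|^{-\alpha}$, where $D\le3$ and $3D/2\le\alpha<D+2$, with $\beta=2D/(\alpha-D)$.

**Theorem 2.** *Fix case (a) or (b), and $b\ge1$. There are $c,C>0$ such that the following holds for all large $L$, all $\gamma\le(\log n)^{-C}$ and all $1\le M\le n^b$. There exist a single-site projector $O$ and a class of two $\gamma$-gapped families of the chosen kind, affine in one parameter per site and with $d\le(\log n)^C$, for which every learner has*
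$$\epsilon^2\ge\frac{c}{M\max\{1,\,n\gamma^\beta(\log n)^C\}} . \tag{2}$$
*The learner may jointly measure $n^b$ copies of each training state and use unlimited computation. The two families depend on $n$, $\gamma$ and $M$.*

Set $M=1$, keep $P\ge2$ bounded, and allow polylogarithmic $d$. For finite-range systems, with $\beta=\min(D,4)$ and $C$ large enough, the optimal error satisfies
$$
\begin{cases}
\epsilon\to0 & \text{if } \gamma\ge n^{-1/\beta}(\log n)^{C},\\
\epsilon\ge c\ \text{ for some class} & \text{if } \gamma\le n^{-1/\beta}(\log n)^{-C}.
\end{cases}\tag{3}
$$
Below the threshold, no bounded number of ground states guarantees vanishing error.

For power-law pair interactions with $D<\alpha\le3D/2$, statement (3) holds with $\beta=4$. The lower bound is case (b) at $\alpha=3D/2$ when $D\le3$, and case (a) when $D\ge4$. For $D\le3$ and $\alpha>3D/2$ our bounds do not match.

The large sites can be replaced by small cells of qubits.

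**Corollary 3.** *For every $\nu>1/\min(D,4)$ and all large $L$, the failure in (3) occurs with gap at least $n^{-\nu}$ on a $D$-dimensional lattice of qubits. The interactions are $\mathcal O(1)$-body and decay exponentially. The lattice has $n$ unit cells, each with $\mathcal O(\sqrt{\log n})$ qubits and one parameter, and is equivariant under translations of the cells.*

Our algorithm searches over $(2Mn/\gamma)^{\mathcal O(P)}$ Hamiltonians and computes their ground states, which may take exponential time. It therefore does not replace the fast algorithm of [6], which also needs no bound on $P$. Its purpose is to show that (2) has the right exponent.

Theorem 1 is proved in Appendix A, Theorem 2 in Appendices B and C, and Corollary 3 in Appendix D.

## IV. Hard instances

The instances are built from a crystal of oscillators, with positions $\phi_i$ and momenta $\pi_i$, in a random field:
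$$\mathsf H_\mu(x)=\sum_i\Big[\tfrac12\pi_i^2+\tfrac12\mu^2\phi_i^2+U(\phi_i)-\lambda x_i\phi_i\Big]+\tfrac12\sum_{\{i,j\}}\kappa_{i-j}(\phi_i-\phi_j)^2 . \tag{4}$$

A scaling estimate explains the exponent. A rigid region of volume $V$ feels a random force $\lambda\sqrt V$ and has stiffness $\mu^2V$. With $\lambda\lesssim1$, it moves appreciably only if $V\lesssim\mu^{-4}$. Nearest-neighbor springs keep it rigid only if $V\lesssim\mu^{-D}$. The gap is about $\mu$, so a sample contains about $n\mu^{\min(D,4)}$ independently moving regions.

Three further ingredients turn this estimate into a proof.

*A convex wall.* For atypical $x$, such as $x=(1,\dots,1)$, harmonic displacements would be polynomially large. The potential $U$ stops them while leaving typical ground states almost unchanged. Its convexity protects the gap for every $x$, and lets us keep only polylogarithmically many levels of each oscillator.

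*A smooth readout.* In high dimension the displacement can fluctuate strongly at short distances. We use $r=\max\{D,4\}$ uncoupled crystals in the same field $x$, with $\mu^2=(s+1)\omega^2$ for $s=0,\dots,r-1$, and read
$$\Phi_i=\sum_{s=0}^{r-1}(-1)^s\binom{r-1}{s}\phi_i^{(s)} . \tag{5}$$
Short wavelengths cancel in this sum, as in Pauli–Villars regularization [12].

*A hidden flag.* Each site also carries a flag qubit. In the first family it is always off. In the second it is on where $\Phi_i$ exceeds a threshold. If no training sample contains such a region, the learner cannot tell which family it faces.

## V. Conclusion

We have located, up to logarithms, the gap at which learning from a single ground state stops being possible in the worst case. For finite-range systems with boundedly many unknown couplings and sites of polylogarithmic dimension, it is $n^{-1/\min(D,4)}$. Any extension of [6] to smaller gaps needs further physical assumptions. It remains open whether the lower bound holds with fixed site dimension, finite range and full translation symmetry at once. The threshold for $D\le3$ and $\alpha>3D/2$ is also open.

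## Appendix A: Error bound derivation

Constants $c,C$ may change from line to line. Write $\ell_*=\log(2Mn/\gamma)$ and $\mathcal V=\min\{n,\gamma^{-\beta}\}$. Let $\Omega$ and $E$ be the ground state and its energy, and let $\mathcal R$ be the inverse of $H-E$ on $\Omega^\perp$, extended by zero. If $W$ is the derivative of $H(x)$ in a direction $v$, first-order perturbation theory gives
$$\partial_v\langle A\rangle=-2\operatorname{Re}\langle A\mathcal RW\rangle . \tag{A1}$$

**Collective response.** Let $A=\sum_IA_I$ be a Hermitian sum of terms on at most $k$ sites, with $\|A_I\|\le a_IJ'_I$ and $\sum_{I\ni i}J'_I\le1$. Since $\mathcal R\le\gamma^{-2}(H-E)$,
$$\langle A\mathcal RA\rangle\le\frac{\langle[A,[H,A]]\rangle}{2\gamma^2}\le \frac{C}{\gamma^2}\sum_Ia_I^2 .$$
For the last step, only connected triples of supports contribute, each at most $4a_Ia_{I'}J'_IJ'_{I'}J_{I''}$. Use $2a_Ia_{I'}\le a_I^2+a_{I'}^2$. With one member of a triple fixed, the weights of the other two sum to $\mathcal O(k^2)$.

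Apply this bound to $\sum_iu_iO_i$ and to $W$, and use Cauchy–Schwarz in (A1). The derivative is at most $C\gamma^{-2}\|u\|_2\|v\|_2$. Hence
$$x\mapsto(f_{H,i}(x))_i\quad\text{is } C\gamma^{-2}\text{-Lipschitz in Euclidean norm.} \tag{A2}$$

**Distant response.** Suppose the range is finite. Let $W$ be a partial derivative of a term at distance $\varrho\ge1$ from site $0$. We use the Lieb–Robinson bound $\|[O_0(t),W]\|\le Ce^{C|t|-\varrho}$, whose constants do not depend on $d$, with a Gaussian filter as in [10].

Put $F(t)=\operatorname{sgn}(t)\Pr(T\mathsf g>|t|)$, where $\mathsf g$ is standard normal. Then $|F(t)|\le e^{-t^2/2T^2}$ and $\int F(t)e^{-izt}dt=(1-e^{-z^2T^2/2})/(iz)$. Inserting an eigenbasis in (A1) gives
$$|\partial f_{H,0}|\le2\gamma^{-1}e^{-\gamma^2T^2/2}+\int e^{-t^2/2T^2}\,\|[O_0(t),W]\|\,dt .$$
Take $T^2=\varrho/\gamma$ and split the integral at $|t|=c\varrho$. This yields
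$$|\partial f_{H,0}|\le C\varrho\gamma^{-1}e^{-c\gamma\varrho}. \tag{A3}$$

**Generalization.** Fix $H,H'\in\mathcal H$. Put $Z=\|\mathbf f_H-\mathbf f_{H'}\|_2$ and $\delta^2=\mathbb E|f_{H,0}-f_{H',0}|^2$. By equivariance, $\mathbb EZ^2=Mn\delta^2$. We claim that for $t\ge1$, with probability at least $1-e^{-t}$,
$$Mn\delta^2\le2Z^2+C\ell_*^D\,\mathcal V\,t . \tag{A4}$$

First, by (A2), $Z$ is a $C\gamma^{-2}$-Lipschitz function of the training points. The uniform measure on a cube is a coordinatewise Lipschitz image of a Gaussian. Gaussian concentration [13] therefore gives $\sqrt{\mathbb EZ^2}\le Z+C\gamma^{-2}\sqrt t$ with the stated probability. This proves (A4) when $\mathcal V=\gamma^{-4}$.

For the other values of $\mathcal V$ we use Janson's coloring argument [14]. Let $Y$ be a sum of variables in $[0,4]$ that split into $\chi$ classes, each consisting of independent variables. Hölder's inequality and $e^{-z}\le1-z/2$ on $[0,1]$ give $\mathbb Ee^{-Y/4\chi}\le e^{-\mathbb EY/8\chi}$. Hence $\mathbb EY\le2Y+8\chi t$ with probability at least $1-e^{-t}$.

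Coloring the terms of $Z^2$ by their site gives $\chi=n$, which handles $\mathcal V=n$.

In the finite-range case, set to zero all parameters farther than $C\ell_*/\gamma$ from $i$ in $f_{H,i}$ and $f_{H',i}$. By (A3), each function changes by at most $1/(Mn)$, so $Z^2$ changes by at most $C$. Greedy coloring with $\chi\le C(\ell_*/\gamma)^D$ colors makes terms of equal color depend on disjoint parameters. This handles $\mathcal V=\gamma^{-D}$ and completes (A4).

**Measurement noise.** We need a weighted form of the concentration bound of [9], which follows from the Aida–Stroock iteration [15]. Let $A=\sum_iu_i(O_i-\langle O_i\rangle)$, $\mathcal M(s)=\langle e^{sA}\rangle$ and $\psi=e^{sA/2}\Omega$.

The operator $e^{sA/2}(H-E)e^{-sA/2}$ annihilates $\psi$. For $|s|\|u\|_2\le1$, its Hermitian part differs from $H-E$ in norm by at most
$$\sum_IJ_I\Big[\cosh\Big(s\sum_{i\in I}|u_i|\Big)-1\Big]\le Cs^2\|u\|_2^2 .$$
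Therefore
$$\gamma\,[\mathcal M(s)-\mathcal M(s/2)^2]\le\langle\psi,(H-E)\psi\rangle\le Cs^2\|u\|_2^2\,\mathcal M(s).$$
For $s^2\|u\|_2^2\le c\gamma$, this gives $\log\mathcal M(s)\le2\log\mathcal M(s/2)+Cs^2\|u\|_2^2/\gamma$. Iterating and using $\langle A\rangle=0$, we obtain $\log\mathcal M(s)\le Cs^2\|u\|_2^2/\gamma$. Hoeffding's lemma also gives $\log\mathcal M(s)\le ns^2\|u\|_2^2/2$.

These bounds add over the $M$ states, and $\min\{n,1/\gamma\}\le\mathcal V$. Given the training points, every unit vector $u\in\mathbb R^{Mn}$ thus satisfies
$$\Pr\big(|u\cdot(y-\mathbf f_H)|>C\sqrt{\mathcal V}\,t\big)\le e^{-t},\qquad t\ge1. \tag{A5}$$

**Least squares.** Since $\|H(x)\|\le n$, a volume argument gives $|\mathcal N|\le(1+2n/\eta)^P\le e^{CP\ell_*}$. Some $H_*\in\mathcal N$ is within $\eta$ of $H$. By the gap, their ground states have infidelity at most $2\eta/\gamma$. Their expectation values then differ by at most $\sqrt{8\eta/\gamma}$, so $\|\mathbf f_{H_*}-\mathbf f_H\|_2\le1$.

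Take $t=CP\ell_*$. With probability at least $1-1/(Mn)$, (A4) holds for all $H'\in\mathcal N$, and the noise bound in (A5) holds in all the directions $\mathbf f_{H'}-\mathbf f_H$. Put $Z=\|\mathbf f_{\hat H}-\mathbf f_H\|_2$. Expanding $\|y-\mathbf f_{\hat H}\|_2^2\le\|y-\mathbf f_{H_*}\|_2^2$ gives
$$Z^2\le1+C\sqrt{\mathcal V}\,t\,(Z+1),$$
so $Z^2\le C\mathcal Vt^2$. By (A4), $Mn\delta^2\le CP^2\ell_*^{D+1}\mathcal V$. The exceptional event adds at most $4/(Mn)$ to $\epsilon^2$. This proves (1). ∎

## Appendix B: Gap of the truncated crystal

From now on $n$ is large, and
$$\ell=\log n,\qquad m=\lceil\ell^2\rceil,\qquad R=\ell^{\,r+6}.$$
A quantity is *negligible* if it is at most $e^{-c\ell^2}$.

Define $U$ by $U(0)=U'(0)=0$ and
$$U''(z)=\frac{2}{a_m}\sin^{2m}(z/R),\qquad a_m=4^{-m}\binom{2m}{m}\ge\frac1{2m+1}.$$
Then $U$ is convex. The binomial expansion writes $U''$ as $2$ plus a combination of $\cos(2jz/R)$, $1\le j\le m$, with coefficients of modulus at most $4$. Integrating twice gives
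$$U(z)=z^2+\sum_{j=1}^mc_j\big(1-\cos(2jz/R)\big),\qquad\sum_j|c_j|\le2R^2. \tag{B1}$$
All frequencies here are at most $1$. Using $|\sin z|\le|z|$ instead gives
$$0\le U(z)\le z^2(z/R)^{2m}. \tag{B2}$$

Assume in (4) that
$$n^{-2}\le\mu\le1,\qquad0\le\lambda\le R,\qquad\kappa_y=\kappa_{-y}\ge0,\qquad\sum_{y\ne0}\kappa_y\le\tfrac14 . \tag{B3}$$
Let $\mathcal L$ be the spring Laplacian, with Fourier symbol $\mathcal L(p)=\sum_y\kappa_y(1-\cos p\cdot y)$. Without $U$, the ground state of (4) is a Gaussian $\Omega_G$. Its positions have
$$\text{mean }\ \lambda(\mu^2+\mathcal L)^{-1}x,\qquad\text{covariance }\ \tfrac12(\mu^2+\mathcal L)^{-1/2}. \tag{B4}$$
Let $\hat n_i=(\pi_i^2+\phi_i^2-1)/2$.

**Lemma 4.** *There is an integer $d_0\le CR^2$, depending only on $R$, with the following properties under (B3).*

1. *For every $x$, the compression of $\mathsf H_\mu(x)$ to the subspace where all $\hat n_i<d_0$ has a unique ground state and gap at least $\mu/2$.*
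2. *If all means in (B4) have modulus at most $R/4$ and all variances are $\mathcal O(\ell^3)$, this ground state is at negligible trace distance from $\Omega_G$.*

*Proof.* By (B1), $\mathsf H=\mathsf H_\mu(x)$ is a displaced harmonic Hamiltonian plus a bounded potential. It is self-adjoint on the domain of $\sum_i\hat n_i$ and has discrete spectrum. Let $\Omega$ and $E$ be its ground state and energy.

*The gap before truncation.* We use two results of Brascamp and Lieb [16, Theorems 6.1 and 4.1]. The ground state of $-\frac12\nabla^2+\frac12\mu^2|\phi|^2$ plus a convex potential is $e^{-\mu|\phi|^2/2}$ times a log-concave function. A probability density equal to $e^{-\mu|\phi|^2}$ times a log-concave function satisfies $\operatorname{Var}g\le\mathbb E|\nabla g|^2/(2\mu)$. Since $\langle g\Omega,(\mathsf H-E)g\Omega\rangle=\frac12\int|\nabla g|^2\Omega^2$, the gap of $\mathsf H$ is at least $\mu$.

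*Local occupation costs energy.* Let $\psi$ be a unit vector in the domain. By (B1), the terms of $\mathsf H$ involving site $j$ sum to at least $\hat n_j-5R^2$. Now discard oscillator $j$ and replace it by the vacuum of $\hat n_j$. In the new state these terms have expectation at most $CR^2+\sum_i\kappa_{j-i}\langle\hat n_i\rangle_\psi$. The other terms are unchanged, and the total energy is still at least $E$. Choosing $j$ to maximize $\langle\hat n_j\rangle_\psi$ gives
$$\langle\mathsf H-E\rangle_\psi\ge\tfrac34\max_j\langle\hat n_j\rangle_\psi-CR^2 . \tag{B5}$$

*Occupation tails.* We use an Agmon-type weight [17]. Let $F=\exp\min\{\sqrt{\hat n_i},T\}$. It is bounded and invertible, and it preserves the domain. Its logarithm changes by at most $j^{-1/2}$ between levels $j-1$ and $j$, where the ladder operators have matrix element $\sqrt j$. Hence $F\phi_iF^{-1}-\phi_i$ and $F\pi_iF^{-1}-\pi_i$ have norm at most $2$. The Dyson series then gives $\|Fe^{iz\phi_i}F^{-1}\|\le e^{2|z|}$ for real $z$. By (B1),
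$$|\langle F\mathsf HF^{-1}-\mathsf H\rangle_\psi|\le CR^2+C\max_j\langle\hat n_j+1\rangle_\psi^{1/2}.$$

Take $\psi=F\Omega/\|F\Omega\|$, which is annihilated by $F\mathsf HF^{-1}-E$. Comparison with (B5) gives $\langle\hat n_i\rangle_\psi\le CR^2$. By Markov's inequality, at least half of $\|F\Omega\|^2$ comes from levels at most $2CR^2$, on which $F\le e^{\sqrt{2C}R}$. Letting $T\to\infty$, we obtain an absolute constant $C_1$ with
$$\|e^{\sqrt{\hat n_i}}\,\Omega\|\le e^{C_1R}\quad\text{for all } i \text{ and } x. \tag{B6}$$

*Truncation.* Set $d_0=\lceil(C_1+1)^2R^2\rceil$. Let $\mathsf P$ project onto the truncated subspace, and put $\mathsf Q=1-\mathsf P$. By (B6), $\|\mathsf Q\Omega\|\le ne^{-R}$ and $\|\hat n_j\Omega\|\le CR^2$. Also $\mathsf H-E\le C\sum_j(\hat n_j+R^2)$, and this sum commutes with $\mathsf Q$. Since $(\mathsf H-E)\Omega=0$,
$$\langle\mathsf P\Omega,(\mathsf H-E)\mathsf P\Omega\rangle=\langle\mathsf Q\Omega,(\mathsf H-E)\mathsf Q\Omega\rangle\le Cn^2R^2e^{-R}.$$
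The lowest eigenvalue of the compression is therefore at most $E+e^{-R/2}$. By the min–max principle, the second is at least $E+\mu$. This proves the first claim. The gap of $\mathsf H$ also shows that the truncated ground state is negligibly far from $\Omega$.

*Comparison with the Gaussian.* Under the hypotheses of the second claim, the $L^{2m+2}$ norm of $\phi_i$ in $\Omega_G$ is at most $R/4+C\sqrt{m\ell^3}\le R/2$. Since $U\ge0$, the energy $E$ is at least the harmonic ground energy. By (B2),
$$\langle\mathsf H-E\rangle_{\Omega_G}\le\sum_i\langle U(\phi_i)\rangle_{\Omega_G}\le nR^24^{-m}.$$
Dividing by the gap $\mu\ge n^{-2}$ shows that $\Omega_G$ is negligibly far from $\Omega$. ∎

## Appendix C: Lower bound derivation

We write $\asymp$ for equality up to constant factors. Set
$$\xi=\min\{n^{1/\beta},\,\gamma^{-1}\ell^{-(2r+15)}\},\qquad\theta=\ell^2,\qquad\omega=\frac{c_0}{\theta\xi},$$
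where $c_0$ is a small constant. The hypothesis on $\gamma$ ensures $\xi\ge1$. In both cases $1\le\beta\le4$.

### 1. The springs

We choose an exponent $\zeta\ge1$ with $\zeta D\le r$, lengths $\xi_1,\dots,\xi_D\ge1$, and springs such that
$$K(p):=1+\mathcal L(p)/\omega^2\asymp1+\theta^2\max_a(\xi_a|p_a|)^{2/\zeta} \tag{C1}$$
for all lattice momenta $p\in(-\pi,\pi]^D$. We also require that the function
$$v(t)=\prod_{a=1}^D\min\big\{1,\max\{1/L,\,t^\zeta/\xi_a\}\big\}$$
satisfies
$$v(1)=\xi^{-\beta},\qquad v(t)\le(t/\xi)^\beta\quad(t\ge1). \tag{C2}$$

*Case (a).* Take $\zeta=1$ and $\kappa_{\pm e_a}=(c_0\xi_a/\xi)^2$, with no other springs. Then $K=1+4\theta^2\sum_a\xi_a^2\sin^2(p_a/2)$, which gives (C1).

If $\xi\le L$, take $\xi_a=\xi$ for $a\le\beta$ and $\xi_a=1$ otherwise. Then (C2) is immediate.

If $\xi>L$, then $D>4$ and $\beta=4$. Write $\xi^4=L^j\varrho$ with $4\le j<D$ and $1\le\varrho\le L$. Take $\xi_a=\xi$ for $a\le j$, take $\xi_{j+1}=\varrho$, and set the rest to $1$. Then $v(1)=\xi^{-4}$. For $1\le t\le\xi/L$ we have $v(t)\le t/\xi^4$. For larger $t$, each of the first four factors is at most $t/\xi$. This proves (C2).

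*Case (b).* Take $\zeta=2/(\alpha-D)$, $\xi_a=\xi^\zeta\le L$ and $\kappa_y=c_0^2|y|^{-\alpha}$. Since $\zeta D=\beta$, (C2) holds. Equation (C1) follows from $\mathcal L(p)\asymp|p|^{\alpha-D}$. For the upper estimate, split the sum at $|y|=1/|p|$. For the lower estimate, keep the terms with $\|y\|_1\le\pi/\|p\|_\infty$, where $1-\cos p\cdot y\ge c(p\cdot y)^2$, and use the cubic symmetry of this set.

In both cases $\sum_y\kappa_y\le1/4$ for small $c_0$.

### 2. Momentum sums

Put $V=1/v(1/\theta)=\prod_a\min\{L,\theta^\zeta\xi_a\}$. Then
$$\theta\le V\le\theta^r\xi^\beta . \tag{C3}$$
By (C1) and (C2), for $t\ge1$ the fraction of momenta with $K\le t^2$ is at most
$$Cv(t/\theta)\le C\min\{1,\ (t/\xi)^\beta,\ t^r/V\}.$$
The momenta with $|p_a|\le1/(\theta^\zeta\xi_a)$ for all $a$ form a fraction at least $c/V$, and they have $K\le C$.

Denote averages over momenta by a bar. Summing over the $\mathcal O(\ell)$ dyadic ranges of $K$ gives
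$$\overline{K^{-1/2}}\le\frac{C\ell}{\xi},\qquad\overline{K^{-2}}\le\frac{C\ell}{\xi^\beta},\qquad\overline{K^{-j}}\asymp\frac1V\quad(r\le j\le2r). \tag{C4}$$
The first estimate uses $\beta\ge1$, and the second uses $\beta\le4$.

Partition the torus into boxes with at most $\lceil\xi_a\rceil$ sites along direction $a$. By (C2), this can be done with
$$B\le\min\{n,\,2^Dn\xi^{-\beta}\} \tag{C5}$$
boxes. If $y$ joins two sites of one box, then $|y_a|\le\xi_a$, so (C1) and $\zeta\ge1$ give
$$|1-e^{ip\cdot y}|^2\le CK(p)/\theta^2 . \tag{C6}$$

### 3. Typical ground states

Consider the $r$ crystals of Section IV in their Gaussian states. By (B4) and partial fractions, the mean of the readout (5) is
$$w=\frac{\lambda}{\omega^2}\,\frac{(r-1)!}{K(K+1)\cdots(K+r-1)}\,x .$$
Write $w_i=\sum_j\Gamma_{i-j}x_j$ and $\sigma^2=\sum_j\Gamma_j^2$. Parseval's identity and (C4) give $\sigma\asymp\lambda\omega^{-2}V^{-1/2}$. Fix $\lambda$ so that $\sigma=\ell^4$, and put $\Delta=\ell^3$. By (C3),
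$$\lambda\le C\ell^4\omega^2\sqrt V\le C\ell^r\xi^{\beta/2-2}\le R .$$
This step needs $\beta\le4$. All conditions in (B3) now hold for each crystal.

Equations (C3), (C4) and (C6) give four estimates.

- Each $\phi_i^{(s)}$, and hence each $\Phi_i$, has quantum variance at most $C\omega^{-1}\overline{K^{-1/2}}\le C\ell^3$.
- The mean of $\phi_i^{(s)}$ is linear in $x$. Its squared coefficients sum to at most $C\sigma^2V\,\overline{K^{-2}}\le C\ell^{2r+9}$.
- For $i,j$ in one box, the squared coefficients of $w_i-w_j$ sum to at most $C\sigma^2V\theta^{-2}\,\overline{K^{1-2r}}\le C\ell^4$.
- Every coefficient satisfies $|\Gamma_j|\le C\sigma\sqrt V\,\overline{K^{-r}}\le C\sigma/\ell$.

Call $x$ *typical* if all oscillator means have modulus at most $R/4$, and $|w_i-w_j|\le\Delta$ whenever $i,j$ share a box. By Hoeffding's inequality and a union bound, atypical $x$ have negligible probability.

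For typical $x$, Lemma 4 and the Gaussian tail bound show that, in the truncated ground state,
$$\Pr(|\Phi_i-w_i|\ge\Delta)\ \text{ is negligible for every } i. \tag{C7}$$
Here the truncated space is viewed as a subspace of the oscillator space.

### 4. The threshold

Let $S(t)=\Pr(w_0>t)$. It is continuous and $S(0)=1/2$. It is also log-concave, because marginals of log-concave functions are log-concave [16]. Choose $t_0>0$ with
$$S(t_0)=p_*:=\frac1{4MB}\ge n^{-b-2}.$$
We claim that
$$S(t_0+3\Delta)\ge cp_* . \tag{C8}$$

Hoeffding's inequality gives $t_0\le C\sigma\sqrt\ell$. Let $h=\lceil C'\ell\rceil$ for a large constant $C'$. Since every $\Gamma_j^2\le C\sigma^2/\ell^2$, we can split the terms of $w_0$ into $h$ groups, each with squared coefficients summing to at least $\sigma^2/(2h)$.

Each group sum is symmetric, and its fourth moment is at most three times its squared variance. By the Paley–Zygmund inequality, it exceeds $c\sigma/\sqrt h$ with probability at least $c$, for an absolute constant $c$. Independence gives $S(c\sigma\sqrt h)\ge c^h$. For $C'$ large enough, this implies $S(t_0+\sigma)\ge e^{-C\ell}$.

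Finally $\Delta=\sigma/\ell$, so log-concavity gives
$$S(t_0+3\Delta)\ge S(t_0)^{1-3/\ell}\,S(t_0+\sigma)^{3/\ell}\ge cp_* .$$

### 5. The two families

Let $T_i$ be the compression of the indicator $\mathbf 1[\Phi_i>t_0+2\Delta]$ to the truncated oscillators at site $i$. Let $\Pi_i$ be its spectral projector for $[1/2,1]$. Then
$$\Pi_i\le2T_i,\qquad1-\Pi_i\le2(1-T_i). \tag{C9}$$
On the flag qubit at $i$, let $O_i=|1\rangle\langle1|$ and let $X_i$ be the bit flip. Denote truncation by a tilde, and define
$$H^{(0)}(x)=\frac1{C_2R^2}\Big[\sum_{s=0}^{r-1}\widetilde{\mathsf H}^{(s)}_{\omega\sqrt{s+1}}(x)+\sum_iO_i\Big],$$
$$H^{(1)}(x)=\mathcal C\,H^{(0)}(x)\,\mathcal C,\qquad\mathcal C=\bigotimes_i(\Pi_iX_i+1-\Pi_i).$$

The truncated on-site terms and their derivatives have norm $\mathcal O(R^2)$. The pair terms have norm $\mathcal O(R^2\kappa_{i-j})$. A large constant $C_2$ therefore gives the required normalization. Conjugation by $\mathcal C$ applies the same unitary at each site, so it preserves supports, norms, equivariance and the spectrum.

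Both families are affine in $x$, and $d=2d_0^r\le\ell^C$. By Lemma 4, for every $x$ their gap is at least
$$\frac{\omega}{2C_2R^2}\ge\frac{c}{\xi\ell^{2r+14}}\ge\gamma .$$
Let $\Psi(x)$ be the ground state of $H^{(0)}(x)$. The two target functions are $0$ and $\langle\Pi_0\rangle_{\Psi(x)}$.

*The training data agree.* Pick one site in each box. With probability at least $1-MBp_*=3/4$, all these sites have $w_i\le t_0$ at all $M$ training points. So with probability at least $1/2$, all training points are typical and have $w_i\le t_0+\Delta$ at every site.

By (C7) and (C9), every $\langle\Pi_i\rangle$ is then negligible. So is
$$\|\mathcal C\Psi-\Psi\|\le2\Big(\sum_i\langle\Pi_i\rangle\Big)^{1/2}.$$
The learner holds at most $n^{2b}$ copies in total. Its output distributions under the two families are therefore within total variation distance $1/2$.

*The targets differ.* By (C8), the independent test point is typical and has $w_0>t_0+3\Delta$ with probability at least $cp_*$. By (C7) and (C9), the second target value $z$ is then at least $1/2$.

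On these two events, every output $\hat f$ satisfies $\hat f^2+(\hat f-z)^2\ge1/8$. The two output distributions overlap in mass at least $1/2$, so the two conditional mean-square errors sum to at least $1/16$. Averaging and using (C5),
$$\epsilon^2\ge cp_*\ge\frac{c\,\xi^\beta}{Mn}=\frac{c}{M\max\{1,\,n\gamma^\beta\ell^{\beta(2r+15)}\}} .$$
This proves Theorem 2. ∎

## Appendix D: Qubit encoding

Start from case (a) with $M=1$ and $\xi=n^{1/\beta}$. Keep the flag qubits. Replace the oscillators at each site by a cell of $Q\asymp\sqrt\ell$ qubits, with $Q+1$ a perfect $D$th power. For a large constant $j$ we have $\binom Qj\ge d_0^r$, so we can label the oscillator basis states by distinct $j$-element subsets of the cell.

Replace each matrix unit $|A\rangle\langle A'|$ by $\prod_{u\in A}\sigma_u^+\prod_{u\in A'}\sigma_u^-$. This operator involves at most $2j$ qubits and acts correctly on the code space. It conserves the number of ones and annihilates unused strings of weight $j$, so it commutes with the projector onto the code space. The encoded terms touching one cell have total norm at most $\ell^C$.

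Let $N_u=|1\rangle\langle1|_u$, and add to each cell the penalty
$$\ell^{C'}\Big[\Big(\sum_uN_u-j\Big)^2+\sum_{A\text{ unused}}\ \prod_{u\in A}N_u\Big].$$
It vanishes on the code space and is at least $\ell^{C'}$ on its complement.

Consider a sector with $s\ge1$ cells outside the code space. Deleting the original terms that touch those sites changes the ground energy $E$ by at most $s$. The energy in this sector is therefore at least $E+s(\ell^{C'}-\ell^C-1)$, which exceeds $E+1$ for large $C'$. The encoded families thus have the encoded ground states and the same lower bound on the gap.

Arrange each cell and its flag as a cube. Every term then has diameter $\mathcal O(\sqrt\ell)$. Multiplying the Hamiltonian by $e^{-C\sqrt\ell}$ bounds every term and its derivative by $e^{-\text{diameter}}$. The ground states are unchanged, and the gap is at least $n^{-1/\beta-o(1)}$. This proves Corollary 3. ∎

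## References

[1] H.-Y. Huang, R. Kueng, G. Torlai, V. V. Albert and J. Preskill, *Provably efficient machine learning for quantum many-body problems*, arXiv:2106.12627.

[2] L. Lewis, H.-Y. Huang, V. T. Tran, S. Lehner, R. Kueng and J. Preskill, *Improved machine learning algorithm for predicting ground state properties*, arXiv:2301.13169.

[3] E. Onorati, C. Rouzé, D. Stilck França and J. D. Watson, *Efficient learning of ground & thermal states within phases of matter*, arXiv:2301.12946.

[4] Š. Šmíd and R. Bondesan, *Efficient learning of long-range and equivariant quantum systems*, arXiv:2312.17019.

[5] M. Wanner, L. Lewis, C. Bhattacharyya, D. Dubhashi and A. Gheorghiu, *Predicting ground state properties: constant sample complexity and deep learning algorithms*, arXiv:2405.18489.

[6] Š. Šmíd and R. Bondesan, *Accurate learning of equivariant quantum systems from a single ground state*, arXiv:2405.12309.

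[7] K. Wada and N. Yoshioka, *Copy-scarce learning of ground states*, arXiv:2609.38513.

[8] A. I. Larkin, Sov. Phys. JETP **31**, 784 (1970); Y. Imry and S.-K. Ma, Phys. Rev. Lett. **35**, 1399 (1975).

[9] T. Kuwahara, I. Arad, L. Amico and V. Vedral, *Local reversibility and entanglement structure of many-body ground states*, arXiv:1502.05330.

[10] M. B. Hastings and T. Koma, Commun. Math. Phys. **265**, 781 (2006).

[11] Y. Dagan, C. Daskalakis, N. Dikkala and A. V. Kandiros, *Learning Ising models from one or multiple samples*, STOC (2021).

[12] W. Pauli and F. Villars, Rev. Mod. Phys. **21**, 434 (1949).

[13] M. Ledoux, *The Concentration of Measure Phenomenon* (AMS, 2001).

[14] S. Janson, Random Struct. Algorithms **24**, 234 (2004).

[15] S. Aida and D. Stroock, Math. Res. Lett. **1**, 75 (1994).

[16] H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).

[17] S. Agmon, *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations* (Princeton, 1982).
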